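# Naïve Solutions of Non-Convex Mean-Field Stochastic Control Problems with Expectation and Conditional Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naïve controller solves a time-inconsistent problem anew at each point of a time grid. We study the limit of vanishing mesh when the cost depends nonlinearly on both expectations and conditional expectations, so that optimal controls may be non-unique and may jump. The data are smooth, the control set is compact and convex, and the running cost is strongly convex in the control.

For drift control with additive non-degenerate noise and data with bounded derivatives, naïve controls converge strongly along subsequences, and every limit is dynamically optimal. No convexity in the state or in the mean-field terms is needed. If the expectation enters only through separate convex terms, the limit is unique and the marginal laws converge with order $1/2$.

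For a scalar state with controlled non-degenerate diffusion and a running cost depending only on the control, each operator alone admits a naïve limit in law. An explicit example containing both operators has no such limit, for an open set of initial laws.

**Key words.** mean-field control, conditional expectation, time-inconsistency, naïve solution, dynamic optimality, semiconcavity.

**AMS subject classifications.** 49N80, 60H10, 93E20.

## 1. Introduction

Fix $T>0$. On a complete probability space, let $W$ be an $n$-dimensional Brownian motion and $\mathcal F_0$ a $\sigma$-field independent of it. Let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration they generate, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For an initial pair $(t,\xi)$, with $t<T$ and $\xi\in L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$, the state equation is
$$dX(s)=u(s)\,ds+dW(s),\quad s\in[t,T],\qquad X(t)=\xi. \tag{1.1}$$
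The control belongs to the set $\mathscr U[t,T]$ of progressively measurable processes with values in a compact convex set $U$. The cost functional is
$$
\begin{aligned}
J(t,\xi;u)=\mathbb E\Big[&\int_t^T L\big(t,s,X,u,\mathbb E_t\phi(X),\mathbb E\phi(X)\big)ds\\
&+g\big(t,X(T),\mathbb E_t\phi(X(T)),\mathbb E\phi(X(T))\big)\Big],
\end{aligned}\tag{1.2}
$$
where $\phi$ takes values in a separable Hilbert space $\mathbb H$. The choice $\phi(x)=x$ gives $\mathbb E_tX$ and $\mathbb EX$. The choice $\phi(x)=\delta_x\in H^{-k}(\mathbb R^n)$, with $k>n/2+2$, gives the whole conditional law and the whole law. Mean-field terms in the drift are discussed in Remark 2.1.

**Problem (MF).** Given $(t,\xi)$, minimize $J(t,\xi;u)$ over $u\in\mathscr U[t,T]$.

This problem is time-inconsistent. Since Strotz [18] and Pollak [16], three responses have been distinguished: the pre-committed, the naïve and the equilibrium solution. Equilibria have an extensive nonlinear theory; see [1, 14, 22] and, for recent results, [8, 13].

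Much less is known about the naïve solution, which is the limit of repeated re-optimization. Chen–Zhou [7] constructed it for the Markowitz model. Pedersen–Peskir [15] introduced the related notion of *dynamic optimality*, in which the action at each time is the first action of a currently optimal control. Possamaï–Rodriguez Polo [17] compute a naïve strategy in a linear-quadratic example.

The closest work is that of Wang–Yong [20], who put $\mathbb E$ and $\mathbb E_t$ into one convex linear-quadratic problem. They proved that the naïve controls converge in $L^2$, and they traced the time-inconsistency to $\mathbb E_t$.

These constructions of naïve solutions start from an explicit formula for a unique optimal control. Without convexity, optimal controls can tie, and the initial action is discontinuous in both the state and its law. The controller might then switch between distant plans at almost every grid point. To our knowledge, there has been no convergence theorem in this setting. We prove the following.

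1. **Existence without convexity** (Theorem 2.4). Suppose the data have bounded first and second derivatives and $L$ is strongly convex in $u$. Then every sequence of naïve controls with vanishing mesh has a subsequence converging strongly in $L^2$. The limit is a dynamically optimal feedback control.

2. **Uniqueness and rate** (Theorem 2.5). Suppose also that $\mathbb E\phi(X)$ enters only through separate convex terms. Then the limit depends neither on the partitions nor on the way ties are broken, and the marginal laws converge with order $1/2$. The dependence on $X$ and $\mathbb E_t\phi(X)$ may still be non-convex.

3. **Controlled diffusion** (Theorems 2.7 and 2.8). Consider a scalar state, a controlled non-degenerate diffusion, and a running cost depending only on the control. With $\mathbb E_t$ alone, the naïve controls have a unique limit in law. With $\mathbb E$ alone, an optimal control exists and can be kept throughout. With both, there may be no convergent subsequence and no dynamically optimal control, for an open set of initial laws.

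Thus the two operators play roles different from those in [20]. The conditional expectation causes time-inconsistency, but the ties it creates occur on null sets of states, where the noise spends no time. The ties created by the expectation occur in the space of laws, where there is no noise. Drift control cannot chatter across such ties, whereas diffusion control can. Our theorems do not contain that of [20], which allows unbounded controls and degenerate noise.

The proofs borrow several ideas. The exclusion of chattering adapts an energy argument of Bressan–Cellina–Colombo [2] for non-convex differential inclusions. The linearization of a mean-field problem at a minimizer is standard; see [3, 4]. Semiconcavity has long been used for sampled discontinuous feedback [6]. Lemma 4.2 is close to an estimate of Carlier–Delalande–Mérigot [5]. The passages to the limit in the state equations follow Gyöngy–Krylov [9] and Yan [21].

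Section 2 states the results. Section 3 describes the pre-committed solutions, and Section 4 constructs the naïve solutions. Section 5 proves uniqueness and the rate. Section 6 treats controlled diffusions. Two auxiliary lemmas are proved in the Appendix.

## 2. The Main Results

Call $(t,\xi)$ *rich* if some $\mathcal F_t$-measurable uniform random variable is independent of $\xi$. We fix a rich pair $(0,\xi_0)$ with law $\mu_0$. All pairs reached from it at positive times are rich (Lemma 4.1).

Put $\langle x\rangle=1+|x|$ and $\sigma(t)=\sqrt{T-t}$. For a signed or vector measure, or its density, put
$$\|\mu\|=\int\langle x\rangle\,d|\mu|.$$
Let $\mathcal P$ be the set of probability laws with $\|\mu\|\le M$, where $M$ is fixed so that $\mathcal P$ contains every law reachable from $\xi_0$. The letter $K$ denotes constants depending only on the data, $M$ and $\mathbb E|\xi_0|^2$.

**(H1)** The maps $\phi(x)$, $L(t,s,x,u,m,z)$ and $g(t,x,m,z)$ are $C^2$. Their first and second derivatives are bounded for $t,s\in[0,T]$ and $u\in U$. Moreover $L_{uu}\ge\kappa I$ for some $\kappa>0$.

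**(H2)** $L=L_0(t,s,x,u,m)+f(t,s,z)$ and $g=g_0(t,x,m)+F(t,z)$, with $f$ and $F$ convex in $z$.

Under (H1), the map
$$\alpha(t,x,z,p)=\operatorname*{argmin}_{u\in U}\big\{u\cdot p+L(t,t,x,u,\phi(x),z)\big\}$$
is Lipschitz. For fixed $(t,x,z)$ it satisfies
$$(\alpha(p)-\alpha(p'))\cdot(p-p')\le-\kappa|\alpha(p)-\alpha(p')|^2. \tag{2.1}$$

**Remark 2.1.** Consider instead the drift $b(X,\mathbb E_t\phi(X),\mathbb E\phi(X))+u$, with unconstrained $u$ and running cost $\frac12|u|^2+f(x,m,z)$. Suppose $b$ is bounded and $b,f,g,\phi$ are $C^2$ with bounded derivatives. The gradient of the cost is $u+Y$, where the adjoint process $Y$ is bounded uniformly in $u$ by Gronwall's inequality. This gradient vanishes at a minimizer, and by Ekeland's principle it tends to zero along some minimizing sequence. Restricting $b+u$ to a large ball therefore changes neither the infimum nor the minimizers. With $b+u$ as the new control, the problem has the form (1.1)–(1.2) and satisfies (H1).

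### 2.1. Pre-committed Solutions

For a constant $K_0$, let
$$\mathcal C=\{\psi:\mathbb R^n\to\mathbb R\mid \psi(0)=0,\ \operatorname{Lip}\psi\le K_0,\ K_0|x|^2-\psi\text{ is convex}\}.$$
This set is compact for locally uniform convergence. Convergence in $\mathcal C$ implies almost everywhere convergence of the gradients.

**Proposition 2.2.** *Let (H1) hold. There are $K_0$ and a function $v$ on $[0,T)\times\mathcal P$ such that the following hold for every rich pair $(t,\xi)$ with law $\mu\in\mathcal P$.*

*(i) Optimal controls exist, and the minimal cost is $v(t,\mu)$. Each optimal control $u^*$ has a continuous version, and*
$$|u^*(s)-u^*(t)|\le K\big(|s-t|^{1/2}+|X^*(s)-\xi|\big). \tag{2.2}$$

*(ii) To each optimal control there correspond $q\in[-K_0,K_0]$ and $\psi\in\mathcal C$ such that, for all $(t',\mu')\in[0,T)\times\mathcal P$,*
$$
\begin{aligned}
v(t',\mu')-v(t,\mu)\le{}& q\,(\sigma(t')-\sigma(t))+\int\psi\,d(\mu'-\mu)\\
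&+K\big(|\sigma(t')-\sigma(t)|+\|\mu'-\mu\|\big)^2.
\end{aligned}\tag{2.3}
$$
*If $\mu$ has a density, then also*
$$u^*(t)=\alpha\big(t,\xi,\mathbb E\phi(\xi),\nabla\psi(\xi)\big)\quad\text{a.s.} \tag{2.4}$$

### 2.2. Naïve Solutions

For a partition $\Delta=\{0=t_0<\dots<t_N=T\}$, let $|\Delta|$ be its mesh. Part (i) below follows [7, 20], and part (ii) adapts [15].

**Definition 2.3.** (i) A control $u_\Delta\in\mathscr U[0,T]$, with state $X_\Delta$ starting from $\xi_0$, is a *naïve control* for $\Delta$ if on each $[t_i,t_{i+1})$ it agrees with some optimal control for $(t_i,X_\Delta(t_i))$.

(ii) A control $\hat u\in\mathscr U[0,T]$, with state $\hat X$ starting from $\xi_0$, is *dynamically optimal* if, for almost every $t$, some optimal control $u^*$ for $(t,\hat X(t))$ has continuous paths and satisfies $u^*(t)=\hat u(t)$ a.s.

No rule for choosing among optimal controls is imposed.

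**Theorem 2.4.** *Let (H1) hold. Every partition admits a naïve control. Let $u_N$ be any naïve controls for partitions with $|\Delta_N|\to0$. Then there is a Borel map $\hat\beta:[0,T]\times\mathbb R^n\to U$ such that, along a subsequence,*
$$\mathbb E\int_0^T|u_N(s)-\hat u(s)|^2ds\to0,\qquad \hat u(s)=\hat\beta(s,\hat X(s)).$$
*Here $\hat X$ is the strong solution of*
$$d\hat X=\hat\beta(s,\hat X)\,ds+dW,\qquad \hat X(0)=\xi_0. \tag{2.5}$$
*The control $\hat u$ is dynamically optimal.*

Under (H2), the function $\psi$ of Proposition 2.2 will be shown to satisfy
$$0\le v(t,\mu')-v(t,\mu)-\int\psi\,d(\mu'-\mu)\le K\|\mu'-\mu\|^2. \tag{2.6}$$
We then write $\psi=\frac{\delta v}{\delta\mu}(t,\mu)$.

**Theorem 2.5.** *Let (H1)–(H2) hold. There is exactly one dynamically optimal control $\hat u$, and all naïve controls converge to it in $L^2$ as $|\Delta|\to0$. If $\hat\mu_s$ is the law of $\hat X(s)$, the feedback is*
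$$\hat\beta(s,x)=\alpha\Big(s,x,\int\phi\,d\hat\mu_s,\ \nabla_x\frac{\delta v}{\delta\mu}(s,\hat\mu_s)(x)\Big)\quad\text{a.e.} \tag{2.7}$$
*For every naïve control and $0<s\le T$,*
$$
\begin{aligned}
\|\operatorname{Law}(X_\Delta(s))-\hat\mu_s\|&\le Ks^{-1/4}|\Delta|^{1/2},\\
\mathbb E\int_0^T|u_\Delta(r)-\hat\beta(r,X_\Delta(r))|\,dr&\le K|\Delta|^{1/2}.
\end{aligned}\tag{2.8}
$$

For the examples, fix a smooth function $\omega$ with $0\le\omega(y)\le|y|$, and with $\omega(y)=|y|$ when $|y|\ge\frac12$. For $\tau\ge\frac12$,
$$\operatorname*{argmin}_{\ell\in\mathbb R}\Big\{\frac\tau2\ell^2-\omega(Z+\tau\ell)\Big\}=\begin{cases}\{\operatorname{sgn}Z\},&Z\ne0,\\ \{-1,1\},&Z=0.\end{cases} \tag{2.9}$$
Indeed, this holds with $|\cdot|$ in place of $\omega$, and the two functions agree at the resulting minimizers.

**Remark 2.6.** Take $n=T=1$, $U=[-1,1]$, $L=u^2/2$ and $\xi_0=0$. In the two cases below, Jensen's inequality and (2.9) give the optimal controls for $t\le\frac12$.

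(a) If $g=-\omega(\mathbb E_tX(1))$, then Theorem 2.5 applies and $\hat\beta(s,x)=\operatorname{sgn}x$ for $s\le\frac12$. So the naïve feedback can be discontinuous.

(b) Let $g=-\omega\big(\mathbb EX(1)-t+(t-\frac14)^2\big)$. Partitions avoiding $\frac14$ give $u_\Delta=1$ on $[0,\frac12]$. Partitions containing $\frac14$ also allow $u_\Delta=-1$ on $[\frac14,\frac12]$. So convexity cannot be dropped from Theorem 2.5, even when the optimal control at time $0$ is unique.

### 2.3. Controlled Diffusions

We now replace (1.1) by the scalar equation
$$dX=u_1\,ds+\sqrt{u_2}\,dW,\qquad u=(u_1,u_2)\in U. \tag{2.10}$$

**(H3)** The set $U\subset\mathbb R\times(0,\infty)$ is compact and convex. The running cost $L=L(u)$ is smooth and $L_{uu}\ge\kappa I$. The space $\mathbb H$ is finite-dimensional. The maps $\phi(x)$ and $g(x,m,z)$ are smooth, with all derivatives of polynomial growth. All moments of $\xi_0$ are finite.

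**Theorem 2.7.** *Consider (2.10) under (H3).*

*(i) Suppose $g$ does not depend on $z$. Then every partition admits a naïve control. For almost every $(t,x)$, all optimal controls for $(t,x)$ have the same initial action $\hat\beta(t,x)$. The equation*
$$d\hat X=\hat\beta_1(s,\hat X)\,ds+\hat\beta_2(s,\hat X)^{1/2}dW,\qquad \hat X(0)\sim\mu_0,$$
*has a weak solution, unique in law. As $|\Delta|\to0$, all naïve pairs $(X_\Delta,u_\Delta)$ converge in law in $C([0,T])\times L^2(0,T;\mathbb R^2)$ to $(\hat X,\hat\beta(\cdot,\hat X))$.*

*(ii) Suppose $g$ does not depend on $m$. Then there is an optimal control for $(0,\xi_0)$ which is dynamically optimal and is a naïve control for every partition.*

To combine the two operators, let $T=1$ and $dX=\sqrt u\,dW$ with $u\in[1,8]$. Choose $\chi\in C_b^\infty(\mathbb R;[2,7])$ with
$$\chi(-1)=3,\quad\chi''(-1)=-16,\qquad\chi(1)=6,\quad\chi''(1)=8.$$
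Define
$$
\begin{aligned}
J={}&\mathbb E\Big[\frac12\int_t^1(u-8)^2ds+\big(8-\chi(\mathbb E_tX(1))\big)\big(X(1)-\mathbb E_tX(1)\big)^2\Big]\\
&-\omega\Big(\mathbb E[X(1)^2]-\frac{11}2\Big).
\end{aligned}\tag{2.11}
$$
These data satisfy (H3), with $U=\{0\}\times[1,8]$ and $\phi(x)=(x,x^2)$.

**Theorem 2.8.** *There is a 2-Wasserstein neighborhood of $\frac12(\delta_{-1}+\delta_1)$ with the following property. If $\mu_0$ lies in it, problem (2.11) has no dynamically optimal control. Moreover, no sequence of naïve pairs with vanishing mesh converges in law in $C([0,1])\times L^2(0,1)$.*

## 3. Structure of Pre-committed Solutions

**Plans.** Let $B$ be the canonical Brownian motion on $[0,1]$. Let $\mathcal A$ be the Polish space of $U$-valued progressively measurable processes of $B$, with the $L^2$ metric. For $\tau=T-t$ and $a\in\mathcal A$, put
$$X_r=x+\tau\int_0^ra_{r'}\,dr'+\sqrt\tau\,B_r,\qquad m(t,x,a)=(\mathbb E\phi(X_r))_{r\in[0,1]}.$$
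We regard $m$ as an element of $\mathbb K=L^2([0,1],dr+\delta_1;\mathbb H)$. For $z\in\mathbb K$, put
$$c(t,x,a,z)=\mathbb E\Big[\tau\int_0^1L(t,t+\tau r,X_r,a_r,m_r,z_r)\,dr+g(t,X_1,m_1,z_1)\Big].$$

By Brownian scaling and Fubini's theorem, a control in $\mathscr U[t,T]$ is the same as an $\mathcal F_t$-measurable random element $a$ of $\mathcal A$. We call the joint law $\Gamma$ of $(\xi,a)$ a *plan*. Its cost is
$$\mathcal J(t,\Gamma)=\int c(t,x,a,z)\,d\Gamma,\qquad z=\int m(t,x,a)\,d\Gamma.$$
Let $v(t,\mu)$ be the infimum over plans with first marginal $\mu$. At a rich pair with law $\mu$, every such plan is realized by a control.

By (H1), the derivatives of $m$ and $c$ in $(x,z)$ are bounded and Lipschitz in $(\sigma(t),x,z)$, uniformly in $a$. Their first two derivatives in $\sigma(t)=\sqrt\tau$ are bounded by $K(\langle x\rangle+|z|)$. Write $\|\Gamma\|=\int\langle x\rangle d|\Gamma|$. For plans with first marginal in $\mathcal P$, it follows that
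$$\partial_\sigma\mathcal J\ \text{ is bounded and Lipschitz in }(\sigma,\Gamma). \tag{3.1}$$

Given $(t,\Gamma)$, define
$$
\begin{gathered}
\lambda=\int c_z(t,x,a,z)\,d\Gamma,\qquad \Lambda(x,a)=c(t,x,a,z)+\langle\lambda,m(t,x,a)\rangle_{\mathbb K},\\
\psi(x)=\inf_{a\in\mathcal A}\Lambda(x,a).
\end{gathered}
$$
Taylor's formula in $z$ gives
$$\Big|\mathcal J(t,\Gamma')-\mathcal J(t,\Gamma)-\int\Lambda\,d(\Gamma'-\Gamma)\Big|\le K\|\Gamma'-\Gamma\|^2. \tag{3.2}$$
Let $K_0$ bound $|\partial_\sigma\mathcal J|$, $|\nabla_x\Lambda|$ and the Lipschitz constant of $\nabla_x\Lambda$ in $x$. Then $\psi-\psi(0)\in\mathcal C$.

Let $\mathcal K\subset\mathcal A$ consist of the controls $a_r=A(r,B)$ such that, for all paths $b,b'$,
$$|A(r,b)-A(r',b')|\le K_1\big(|r-r'|^{1/2}+\|b_{\cdot\wedge r}-b'_{\cdot\wedge r'}\|_\infty\big).$$
The constant $K_1$ is fixed below. By the Arzelà–Ascoli and dominated convergence theorems, $\mathcal K$ is compact. The map $a\mapsto a_0$ is continuous on $\mathcal K$, since $\mathbb E|a_r-a_0|\le K\sqrt r$ there.

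**Lemma 3.1.** *Suppose $\Lambda(x,a)\le\psi(x)+\varepsilon$, with $0\le\varepsilon\le1$. Then*
$$\operatorname{dist}(a,\mathcal K)\le K\tau^{-1/2}\varepsilon^{1/4}.$$
*If $\varepsilon=0$, then $a$ satisfies (2.2) on the original time scale, and*
$$a_0=\alpha\big(t,x,z_0,\nabla_x\Lambda(x,a)\big).$$

*Proof.* Work on the time scale $[t,T]$. Let $(X,u,m)$ correspond to $(x,a)$. By Itô's formula, $m_s$ and $z_s$ are uniformly Lipschitz in $s$. Define
$$
\begin{aligned}
l(s,y,u')&=L(t,s,y,u',m_s,z_s)+\langle\mathbb EL_m+\tau^{-1}\lambda_s,\phi(y)\rangle,\\
\gamma(y)&=g(t,y,m_T,z_T)+\langle\mathbb Eg_m+\lambda_T,\phi(y)\rangle,
\end{aligned}
$$
where $L_m$ and $g_m$ are evaluated along $(X,u,m,z)$. The coefficients of $\phi$ are uniformly bounded. Let $I(x',a')$ be the ordinary expected cost with running cost $l$ and terminal cost $\gamma$.

*Linearization.* Fix $a'\in\mathcal A$ and $\eta\in(0,1]$. Choose events $A_k\in\sigma(B_{1/k})$ of probability $\eta$. Let $a^k=a$ on $[0,1/k]$, and $a^k=1_{A_k}a'+1_{A_k^c}a$ afterwards. By backward martingale convergence and Blumenthal's law, $\mathbb E[1_{A_k}Y]\to\eta\,\mathbb EY$ for every integrable $Y$. Hence
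$$\lim_k\Lambda(x,a^k)=\Lambda(x,a)+\eta\,[I(x,a')-I(x,a)]+O(\eta^2).$$
Take $\eta=\sqrt\varepsilon$, or let $\eta\to0$ if $\varepsilon=0$. This gives
$$I(x,a)\le\inf_{a'}I(x,a')+K\sqrt\varepsilon. \tag{3.3}$$

*The linearized problem.* The Hamiltonian $H(s,y,p)=\min_{u'\in U}\{u'\cdot p+l(s,y,u')\}$ is Lipschitz in $(y,p)$. Let $G_s$ be the density of $W(s)$. Picard iteration solves
$$w(s)=G_{T-s}*\gamma+\int_s^TG_{r-s}*H(r,\cdot,\nabla w(r))\,dr.$$
Since $\|\nabla G_s\|_{L^1}\le Ks^{-1/2}$, the singular Gronwall inequality bounds $\operatorname{Lip}\nabla w(s)$. The equation then shows that $\nabla w$ is bounded and $\frac12$-Hölder in $s$. All these bounds are uniform.

By strong convexity, the minimizer $\mathfrak a(s,y)$ in $H(s,y,\nabla w(s,y))$ satisfies
$$|\mathfrak a(s,y)-\mathfrak a(s',y')|\le K(|s-s'|^{1/2}+|y-y'|).$$
By Gronwall's inequality, the control generated by this feedback belongs to $\mathcal K$, for a suitable $K_1$.

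The function $w$ has locally bounded generalized derivatives $w_s$ and $\nabla^2w$. The Itô–Krylov formula [10, §2.10] therefore gives
$$I(x',a')\ge w(t,x')+\frac\kappa2\,\mathbb E\int_t^T|u'-\mathfrak a(s,X')|^2ds, \tag{3.4}$$
and $I=w(t,x')$ for the feedback control. The distance estimate follows from (3.3), (3.4) and Gronwall's inequality.

If $\varepsilon=0$, then $u=\mathfrak a(s,X)$, which gives (2.2). Also $I(\cdot,a)-w(t,\cdot)$ is nonnegative and vanishes at $x$. Together with the chain rule, this yields
$$\nabla w(t,x)=\nabla_xI(x,a)=\nabla_x\Lambda(x,a).$$
Since $m_t=\phi(x)$, the formula for $a_0$ follows. ∎

**Proof of Proposition 2.2.** Let $\Gamma$ be $\varepsilon$-optimal for $(t,\mu)$. Apply (3.2) to $(1-\eta)\Gamma+\eta\Gamma'$, where $\Gamma'$ has first marginal $\mu$ and nearly minimizes $\int\Lambda\,d\Gamma'$. As in (3.3),
$$\int(\Lambda-\psi)\,d\Gamma\le K\sqrt\varepsilon. \tag{3.5}$$
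By Lemma 3.1, a minimizing sequence satisfies $\int\operatorname{dist}(a,\mathcal K)\,d\Gamma^k\to0$. It therefore has a weak limit point. The functional $\mathcal J$ is continuous under weak convergence with uniformly integrable first marginals, so this limit is optimal.

If $\Gamma$ is optimal, (3.5) shows that $\Lambda(x,a)=\psi(x)$ for $\Gamma$-almost every $(x,a)$. At such a point, $\nabla_x\Lambda(x,a)=\nabla\psi(x)$ whenever $\psi$ is differentiable at $x$. Lemma 3.1 now gives (2.2) and (2.4), and shows that $\Gamma$ is carried by $\mathbb R^n\times\mathcal K$.

To prove (2.3), first let $\mu'\ll\mu$ and put $\Gamma'=\frac{d\mu'}{d\mu}\Gamma$. Then
$$\|\Gamma'-\Gamma\|=\|\mu'-\mu\|,\qquad\int\Lambda\,d(\Gamma'-\Gamma)=\int\psi\,d(\mu'-\mu).$$
So (2.3) follows from (3.1) and (3.2), with $q=\partial_\sigma\mathcal J(t,\Gamma)$. If $\mu'$ has a singular part, use approximate minimizers of $\Lambda(x,\cdot)$ on that part. Finally, replace $\psi$ by $\psi-\psi(0)$. ∎

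This argument applies to every $\mu\in\mathcal P$. Using (2.3) in both directions shows that $v$ is continuous.

## 4. Construction of Naïve Solutions

Put $\rho_s=G_{2s}*\mu_0$. For continuous $f$, let
$$\|f\|_*=\sum_Q\sup_Q\langle x\rangle|f|,$$
where the sum is over the unit lattice cubes. We have $\|f_1*f_2\|\le\|f_1\|\|f_2\|$. For $k=0,1$ and bounded positive $s,\delta$,
$$\|\nabla^kG_s\|\le Ks^{-k/2},\qquad\|\nabla^k(G_{s+\delta}-G_s)\|\le Ks^{-k/2}\min\{1,\delta/s\}. \tag{4.1}$$
The next two lemmas are proved in the Appendix.

**Lemma 4.1.** *Let $u\in\mathscr U[0,T]$, with state $X$ starting from $\xi_0$. For $s>0$, the pair $(s,X(s))$ is rich, and $X(s)$ has a continuous, almost everywhere positive density $\mu_s$. With $j_s(x)=\mathbb E[u(s)|X(s)=x]\,\mu_s(x)$,*
$$\mu_s=G_{s-s_0}*\mu_{s_0}-\int_{s_0}^s\nabla G_{s-r}*j_r\,dr,\qquad 0\le s_0<s. \tag{4.2}$$
*For $0<s<s'\le T$ and $\psi\in\mathcal C$,*
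$$\mu_s\le K\rho_s,\qquad\|\mu_{s'}-\mu_s\|\le K\sqrt{(s'-s)/s}, \tag{4.3}$$
$$\int\psi\,d(\mu_{s'}-\mu_s)=\int_s^{s'}\Big[\frac12\int\mu_r\,d(\operatorname{tr}\nabla^2\psi)+\int\nabla\psi\cdot j_r\,dx\Big]dr. \tag{4.4}$$
*The measure $\operatorname{tr}\nabla^2\psi$ has variation at most $K$ on each unit cube. For each $\varepsilon>0$, the family of all curves $s\mapsto\mu_s$ is relatively compact for uniform convergence on $[\varepsilon,T]$ in $\|\cdot\|_*$.*

**Lemma 4.2.** *For $\psi\in\mathcal C$ and $r>0$, there is a function $R_r\ge0$, continuous in $(r,x)$, with the following properties.*

*(a) $\int R_rf\,dx\le Kr^2\|f\|_{W^{1,1}}$ for all $0\le f\in W^{1,1}(\mathbb R^n)$.*

*(b) Suppose $\psi$ is differentiable at $x$ and*
$$\psi(y)\le\psi(x)+e+p\cdot(y-x)+K_0|y-x|^2\quad\text{for all }y.$$
*Then $|p-\nabla\psi(x)|\le(e+R_r(x))/r$.*

*(c) If $\psi$ is differentiable at $x$ and $x'$, and $|x-x'|\le r$, then*
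$$|\nabla\psi(x')-\nabla\psi(x)|\le R_{2r}(x)/r+2K_0r.$$

**Proof of Theorem 2.4.** Naïve controls exist by Proposition 2.2, Lemma 4.1 and induction over the grid.

**Step 1. A naïve control is almost a feedback control.** Let $h=|\Delta|$. Let $(q_i,\psi_i)$ correspond to the optimal control chosen at $t_i$, and put
$$\beta_i(x)=\alpha\big(t_i,x,\mathbb E\phi(X_\Delta(t_i)),\nabla\psi_i(x)\big).$$
We claim that
$$\mathbb E\big[\langle X_\Delta(s)\rangle\,|u_\Delta(s)-\beta_i(X_\Delta(s))|\big]\le K\sqrt{h/s},\qquad s\in(t_i,t_{i+1}). \tag{4.5}$$
This is clear for $s\le2h$. Otherwise $t_i\ge s/2$. Put
$$r=h\max_{u\in U}|u|+|W(s)-W(t_i)|.$$
This variable is independent of $\mathcal F_{t_i}$ and dominates $|X_\Delta(s)-X_\Delta(t_i)|$. By (2.2), (2.4) and Lemma 4.2(c),
$$|u_\Delta(s)-\beta_i(X_\Delta(s))|\le K\big(\sqrt h+r+R_{2r}(X_\Delta(t_i))/r\big).$$
Multiply by $\langle X_\Delta(s)\rangle\le(1+r)\langle X_\Delta(t_i)\rangle$ and condition on $r$. Apply (4.3) and Lemma 4.2(a) with $f=\langle x\rangle\rho_{t_i}$, for which $\|f\|_{W^{1,1}}\le Kt_i^{-1/2}$. This proves (4.5).

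**Step 2. A relaxed limit.** Let $\mu^N_r$ and $j_r^N$ correspond to $u_N$. On $[t_i,t_{i+1})$, define
$$\theta^N_r=(q^N_r,\psi^N_r)=(q_i,\psi_i)\in\Theta:=[-K_0,K_0]\times\mathcal C.$$
The set $\Theta$ is compact. Pass to a subsequence along which:

- $\mu^N_r\to\mu_r$ in $\|\cdot\|_*$, locally uniformly on $(0,T]$;
- $dr\,\delta_{\theta^N_r}(d\theta)$ converges weakly to a Young measure $dr\,\nu_r(d\theta)$.

Define
$$\beta_r^\psi(x)=\alpha\Big(r,x,\int\phi\,d\mu_r,\nabla\psi(x)\Big),\qquad\hat\beta_r=\int\beta^\psi_r\,\nu_r(d\theta).$$
We choose a Borel, $U$-valued version of $\hat\beta$. The map $(r,\psi)\mapsto\beta_r^\psi\mu_r$ is continuous for $\|\cdot\|$. By (4.5),
$$\|j^N_r-\beta_r^{\psi^N_r}\mu_r\|\to0\quad\text{locally uniformly on }(0,T]. \tag{4.6}$$
Hence the limit curve satisfies (4.4) with $j_r=\hat\beta_r\mu_r$.

**Step 3. The quadratic remainder is negligible.** Fix $\varepsilon,\eta>0$. The fields $\beta_r^\psi\mu_r$ with $r\ge\varepsilon/2$ form a compact set. By (4.6), there is $\iota>0$ such that
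$$\|j_r^N-G_\iota*j_r^N\|\le\eta\quad\text{for }r\ge\varepsilon/2\text{ and all large }N.$$
Insert this decomposition of $j^N$ into (4.2), with $s_0=\varepsilon/2$. By (4.1),
$$\|\mu^N_{s'}-\mu^N_s\|\le K\eta\sqrt{s'-s}+K_{\varepsilon,\eta}(s'-s),\qquad\varepsilon\le s<s'.$$
Since $\eta$ is arbitrary,
$$\sum_{t_i\ge\varepsilon}\|\mu^N_{t_{i+1}}-\mu^N_{t_i}\|^2\to0,\qquad\|\mu_{s'}-\mu_s\|^2=o(|s'-s|). \tag{4.7}$$
The second estimate is uniform on $[\varepsilon,T]$.

**Step 4. There is no chattering.** We compute the variation of $V(r)=v(r,\mu_r)$ in two ways. Put
$$\mathcal G(r,\theta,\beta)=q\dot\sigma(r)+\frac12\int\mu_r\,d(\operatorname{tr}\nabla^2\psi)+\int\nabla\psi\cdot\beta\,d\mu_r.$$
By (2.3), (4.4) and (4.7), $V$ is locally Lipschitz on $(0,T)$.

Each point $(r,\theta)$ in the support of $dr\,\nu_r$ is a limit of points $(t_i,\theta^N_{t_i})$. If $0<r<T$, continuity shows that $\theta$ satisfies (2.3) at $(r,\mu_r)$. By (4.7),
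$$V(r')-V(r)-q(\sigma(r')-\sigma(r))-\int\psi\,d(\mu_{r'}-\mu_r)\le o(|r'-r|)$$
for $r'$ on both sides of $r$. Suppose $V$ is differentiable at $r$, and $r$ is a Lebesgue point of $r\mapsto\hat\beta_r\mu_r\in L^1$. Then the left side is differentiable at $r'=r$, and its derivative must vanish. Thus
$$V'(r)=\mathcal G(r,\theta,\hat\beta_r)\quad\text{for a.e. }r\text{ and }\nu_r\text{-a.e. }\theta. \tag{4.8}$$

Next fix $0<s<s'<T$. Apply (2.3) between consecutive grid points in $[s,s']$, and sum. The remainders tend to zero by (4.7). The function $\mathcal G(r,\theta,\beta_r^\psi)$ is continuous in $(r,\theta)$. So (4.4) and (4.6) give
$$V(s')-V(s)\le\int_s^{s'}\!\!\int\mathcal G(r,\theta,\beta_r^\psi)\,\nu_r(d\theta)\,dr. \tag{4.9}$$

In (4.8), each plan is paired with the averaged action. In (4.9), it is paired with its own action. Subtracting and using (2.1), we obtain
$$
\begin{aligned}
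0&\le\int_s^{s'}\!\!\iint\nabla\psi\cdot(\beta_r^\psi-\hat\beta_r)\,d\mu_r\,\nu_r(d\theta)\,dr\\
&=\frac12\int_s^{s'}\!\!\iiint(\nabla\psi-\nabla\psi')\cdot(\beta_r^\psi-\beta_r^{\psi'})\,d\mu_r\,\nu_r(d\theta)\nu_r(d\theta')\,dr\\
&\le-\kappa\int_s^{s'}\!\!\iint|\beta_r^\psi-\hat\beta_r|^2\,d\mu_r\,\nu_r(d\theta)\,dr.
\end{aligned}
$$
The last integral therefore vanishes. The function $\int|\beta_r^\psi-\hat\beta_r|^2d\mu_r$ is bounded, measurable in $r$ and continuous in $\psi$. Convergence of the Young measures gives
$$\int_0^T\!\!\int|\beta_r^{\psi_r^N}-\hat\beta_r|^2\,d\mu_r\,dr\to0. \tag{4.10}$$
Together with (4.5), this yields
$$\mathbb E\int_0^T|u_N(r)-\hat\beta_r(X_N(r))|\,dr\to0. \tag{4.11}$$

**Step 5. Strong convergence.** By Veretennikov's theorem [19], an equation with bounded Borel drift and identity diffusion has a strong solution and satisfies pathwise uniqueness. Let $\hat X$ solve (2.5).

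The laws of $(X_N,\hat X,W)$ are tight. In any limit, the third component is a Brownian motion for the joint filtration, and the first two have the same initial value. Approximate $\hat\beta$ in $L^1(\rho_r\,dx\,dr)$ by bounded continuous functions. By (4.3) and (4.11), each of the first two components then solves (2.5). They coincide by pathwise uniqueness.

Thus $X_N\to\hat X$ uniformly in probability. The same approximation gives $\hat\beta(\cdot,X_N)\to\hat\beta(\cdot,\hat X)$ in $L^1$. Since $U$ is bounded, (4.11) implies $u_N\to\hat u$ in $L^2$.

**Step 6. Dynamic optimality.** Along a further subsequence, the inner integral in (4.10) tends to zero for almost every $r$. Fix such an $r\in(0,T)$.

The optimal plans in force at time $r$ are carried by $\mathbb R^n\times\mathcal K$, and their first marginals converge to $\mu_r$. They have a weak limit point $\Gamma$. By continuity of $\mathcal J$ and $v$, this plan is optimal for $(r,\mu_r)$. By (2.4) and the continuity of $a\mapsto a_0$, we have $a_0=\hat\beta_r(x)$ for $\Gamma$-almost every $(x,a)$. The pair $(r,\hat X(r))$ is rich, so $\Gamma$ is realized by an optimal control with initial value $\hat u(r)$. ∎

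## 5. Uniqueness and Rate of Convergence

Assume (H1)–(H2). Then $\mathcal J(t,\Gamma)=\int c_0\,d\Gamma+\Phi_t(z)$, where $c_0$ does not depend on $z$ and $\Phi_t$ is convex on $\mathbb K$ with Lipschitz gradient. The multiplier of Section 3 is $\lambda=\nabla\Phi_t(z)$. The standard inequality for convex functions with Lipschitz gradient gives
$$\mathcal J(t,\tilde\Gamma)-\mathcal J(t,\Gamma)\ge\int\Lambda\,d(\tilde\Gamma-\Gamma)+K^{-1}|\tilde\lambda-\lambda|^2 \tag{5.1}$$
for any two plans. Taking $\Gamma$ optimal gives the lower bound in (2.6). The upper bound is (2.3).

The initial action can jump at individual states. The next lemma shows that its integral against the law is nevertheless stable.

**Lemma 5.1.** *Let $\mu,\mu'\in\mathcal P$ have almost everywhere positive densities. Let $0<t,t'<T$ and $\mu\le K\rho_t$. Let $\beta,\beta'$ be the initial feedbacks (2.4) of optimal plans $\Gamma,\Gamma'$ for $(t,\mu)$ and $(t',\mu')$. Then*
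$$\|(\beta-\beta')\mu\|\le Kt^{-1/4}\big(\|\mu-\mu'\|+|\sigma(t)-\sigma(t')|^{1/2}\big).$$

*Proof.* Let $\eta>0$ be any upper bound for the quantity in parentheses. Put $\tilde\Gamma=\frac{d\mu}{d\mu'}\Gamma'$. By (3.2) and the lower bound in (2.6), this plan is $K\eta^2$-optimal for $(t',\mu)$. By (3.1), it is also $K\eta^2$-optimal for $(t,\mu)$.

Put $e(x,a)=\Lambda(x,a)-\psi(x)\ge0$. Then (5.1) gives
$$\int e\,d\tilde\Gamma\le K\eta^2,\qquad|\tilde\lambda-\lambda|\le K\eta.$$
Also $|\tilde\lambda-\lambda'|\le K\eta$, since the multiplier is Lipschitz in $(\sigma,\Gamma)$. Hence $|\nabla_x\Lambda-\nabla_x\Lambda'|\le K\eta$ everywhere.

For $\tilde\Gamma$-almost every $(x,a)$, we have $\nabla_x\Lambda'(x,a)=\nabla\psi'(x)$. Since $\psi\le\Lambda(\cdot,a)$, Lemma 4.2(b) applies with $p=\nabla_x\Lambda(x,a)$. Thus
$$|\nabla\psi(x)-\nabla\psi'(x)|\le K\eta+\frac{e(x,a)+R_r(x)}r\qquad\text{for every }r>0. \tag{5.2}$$

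Take a uniformly Lipschitz partition of unity $\{\pi_k\}_{k\ge0}$ such that $\langle x\rangle$ is comparable to $2^k$ on the support of $\pi_k$. Since $\xi_0\in L^2$,
$$\sum_k4^k\|\pi_k\rho_t\|_{W^{1,1}}\le Kt^{-1/2}.$$
Use (5.2) with $r_k=2^kt^{1/4}\eta$ on the support of $\pi_k$. By Lemma 4.2(a),
$$
\begin{aligned}
\int\langle x\rangle|\nabla\psi-\nabla\psi'|\,d\mu
&\le K\eta+K\sum_k2^k\Big(\frac1{r_k}\int\pi_ke\,d\tilde\Gamma+r_k\|\pi_k\rho_t\|_{W^{1,1}}\Big)\\
&\le Kt^{-1/4}\eta.
\end{aligned}
$$
The result follows because $\alpha$ is Lipschitz. ∎

**Proof of Theorem 2.5.** Let $\hat u$ be any dynamically optimal control; one exists by Theorem 2.4. By (2.4), $\hat u(r)=\hat\beta_r(\hat X(r))$ for almost every $r$, where $\hat\beta$ satisfies (2.7).

Let $u_\Delta$ be a naïve control, with densities $\mu^\Delta_s$ and mesh $h$. Put $D(s)=\|\mu_s^\Delta-\hat\mu_s\|$. For almost every $r\in(t_i,t_{i+1})$ with $r>2h$, Lemma 5.1 and (4.3) give
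$$\|(\beta_i-\hat\beta_r)\hat\mu_r\|\le Kr^{-1/4}\Big(D(r)+\sqrt{h/r}+\sqrt h\,(T-r)^{-1/4}\Big).$$
Combining this with (4.5), we find
$$
\begin{aligned}
&\mathbb E\big[\langle X_\Delta(r)\rangle|u_\Delta(r)-\hat\beta_r(X_\Delta(r))|\big]+\|j_r^\Delta-\hat j_r\|\\
&\qquad\le Kr^{-1/4}D(r)+K\sqrt h\,r^{-3/4}(T-r)^{-1/4}.
\end{aligned}\tag{5.3}
$$
For $r\le2h$, (5.3) holds because its left side is bounded. By (4.1) and (4.2),
$$D(s)\le K\sqrt h\,s^{-1/4}+K\int_0^s(s-r)^{-1/2}r^{-1/4}D(r)\,dr.$$
Let $\bar D=\sup_ss^{1/4}e^{-ks}D(s)$, which is finite. Using $e^{-k(s-r)}\le(k(s-r))^{-1/4}$, we get
$$\bar D\le K\sqrt h+Kk^{-1/4}\bar D.$$
For large $k$, this proves the first estimate in (2.8). Integrating (5.3) proves the second.

In particular, all dynamically optimal controls have the same marginal laws. By Lemma 5.1 they have the same feedback almost everywhere, and by pathwise uniqueness they coincide. Theorem 2.4 now gives $L^2$ convergence of the whole family of naïve controls. ∎

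## 6. Naïve Solutions with Controlled Diffusion

### 6.1. One Operator

**Proof of Theorem 2.7.** Put
$$H(p,P)=\min_{u\in U}\{u_1p+\tfrac12u_2P+L(u)\}.$$
This function is concave and $C^{1,1}$. Its minimizer is Lipschitz, and $H_P$ lies between two positive constants.

We use the following form of the Evans–Krylov theory [11, 12]. If $\gamma$ is smooth with derivatives of polynomial growth, then
$$w_s+H(w_y,w_{yy})=0,\qquad w(T)=\gamma \tag{6.1}$$
has a classical solution of polynomial growth. For some $\iota>0$, it is bounded in $C^{1+\iota/2,2+\iota}$ on each compact subset of $[0,T]\times\mathbb R$, with a bound depending on $\gamma$ only through its growth constants.

Schauder estimates for difference quotients give the same bounds for $w_y$. Thus the minimizing feedback $\mathfrak a(s,y)$ is bounded, locally Lipschitz in $y$ and locally Hölder in $s$, with the same uniformity.

**(i) Optimal controls.** Define $c(t,x,a)$ by Brownian scaling, as in Section 3, and put $v(t,x)=\inf_ac(t,x,a)$. For $t<T$, the function $c$ is $C^1$ in $(t,x)$, with derivatives locally bounded uniformly in $a$. So $v$ is locally Lipschitz.

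Given $(t,x,a)$, put $m=\mathbb E\phi(X(T))$ and
$$\gamma(y)=g(y,m)+\langle\mathbb Eg_m(X(T),m),\phi(y)\rangle.$$
The arguments for (3.3) and (3.4) apply, with constants locally uniform in $x$. If $a$ is $\varepsilon$-optimal, they give
$$\mathbb E\int_t^T|u-\mathfrak a(s,X)|^2ds\le K_x\sqrt\varepsilon. \tag{6.2}$$

Let $(t^k,x^k)\to(t,x)$ with $t<T$, and let $a^k$ be $\varepsilon_k$-optimal for $(t^k,x^k)$, with $\varepsilon_k\to0$. Along a subsequence, the feedbacks $\mathfrak a^k$ converge locally uniformly to some $\mathfrak a$. By (6.2) and the stability of equations with bounded, locally Lipschitz coefficients, $a^k$ converges in $\mathcal A$ to the control generated by $\mathfrak a$. This control is optimal for $(t,x)$.

Consequently minimizers exist and can be selected measurably. So naïve controls exist, and a control is optimal for $(t,\xi)$ exactly when its random element $a$ minimizes $c(t,\xi,\cdot)$ a.s. The same argument shows that the set $A(t,x)$ of optimal initial actions has a closed graph.

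**The initial action is unique almost everywhere.** Suppose $v$ is differentiable at $(t,x)$, with $0<t<T$, and let $a$ be optimal there. Let $I(t',x',a)$ be the cost of $a$ with the terminal cost $\gamma$ held fixed. Then
$$I(\cdot,\cdot,a)\ge w,\qquad c(\cdot,\cdot,a)\ge v,$$
with equality in both at $(t,x)$. By the chain rule, $I$ and $c$ have the same gradient at that point. Hence $w_s=v_t$ and $w_y=v_x$ there, and (6.1) becomes
$$H\big(v_x(t,x),w_{yy}(t,x)\big)=-v_t(t,x).$$
Since $H$ is strictly increasing in $P$, this determines $w_{yy}(t,x)$. Thus $A(t,x)$ is a singleton $\{\hat\beta(t,x)\}$. Extend $\hat\beta$ to the remaining null set by a fixed element of $U$.

**Convergence.** Put $\bar u_\Delta(s)=u_\Delta(t_i)\in A(t_i,X_\Delta(t_i))$ on $[t_i,t_{i+1})$. The local estimates for the feedbacks give $u_\Delta-\bar u_\Delta\to0$ in $L^2$.

The processes $X_\Delta$ are tight. By Skorokhod's representation, we may assume that a subsequence converges uniformly a.s. to some $\hat X$. This is an Itô process with bounded drift and with variance rate between two positive constants. By Krylov's estimate [10, Chapter 2], $(s,\hat X(s))$ spends no time in Lebesgue-null sets.

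Since $A$ has a closed graph, $\bar u_\Delta(s)\to\hat\beta(s,\hat X(s))$ for almost every $(s,\omega)$. Hence $\hat X$ solves the martingale problem with coefficients $\hat\beta$. In dimension one, the martingale problem with bounded measurable coefficients and uniformly positive diffusion has a unique solution [23, Exercise 7.3.3]. This proves (i).

**(ii)** Linearize in $z$ instead of $m$, starting from $\xi_0$. The argument above gives an optimal control in continuous feedback form. The cost is now a past cost plus a future cost, and its form does not depend on the initial time. An improvement on $[t,T]$ could therefore be pasted to the control on $[0,t)$, contradicting optimality. So every tail of the control is optimal. ∎

### 6.2. Both Operators

**Proof of Theorem 2.8.** The state is a martingale. Hence $\mathbb E_tX(1)=\xi$ and $\mathbb E_t(X(1)-\xi)^2=\mathbb E_t\int_t^1u\,ds$. Put $\tau=1-t$ and
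$$Z=\mathbb E[\xi^2+\tau\chi(\xi)]-\frac{11}2,\qquad\ell=\frac1\tau\,\mathbb E\int_t^1(u-\chi(\xi))\,ds.$$
Up to a term independent of the control,
$$J=\frac12\,\mathbb E\int_t^1(u-\chi(\xi))^2ds-\omega(Z+\tau\ell)\ \ge\ \frac\tau2\ell^2-\omega(Z+\tau\ell).$$
Equality holds exactly when $u\equiv\chi(\xi)+\ell$. By (2.9), for $t\le\frac12$ the optimal controls are precisely
$$u\equiv\chi(\xi)+\ell,\qquad\ell\in\{-1,1\},\quad\ell Z\ge0. \tag{6.3}$$
They take values in $[1,8]$, and $\ell$ is deterministic.

Along any state process, put $Z(s)=\mathbb E[X(s)^2+(1-s)\chi(X(s))]-\frac{11}2$. By Itô's formula,
$$\dot Z(s)=\mathbb E\Big[u(s)\Big(1+\frac{1-s}2\chi''(X(s))\Big)-\chi(X(s))\Big].$$
For the law $\frac12(\delta_{-1}+\delta_1)$, we have $Z(0)=0$, $\mathbb E[\chi\chi'']=0$ and $\mathbb E\chi''=-4$. Thus $u=\chi(\xi_0)+\ell$ gives $\dot Z(0)=-\ell$.

By continuity, there are $\delta\in(0,\frac12)$ and a neighborhood of this law on which $|Z(0)|\le\delta/4$ and
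$$|\dot Z(s)+\ell|\le\tfrac12\quad\text{whenever }u(s)=\chi(X(s'))+\ell,\quad 0\le s'\le s\le\delta,\quad|\ell|=1. \tag{6.4}$$

Suppose a dynamically optimal control exists. By (6.3) and (6.4), $|Z|$ decreases at rate at least $\frac12$ whenever $Z\ne0$. Hence $Z=0$ on $[\delta/2,\delta]$. But (6.4) also gives $|\dot Z|\ge\frac12$ almost everywhere, a contradiction.

For a naïve control with mesh $h$, we have $u_\Delta(s)=\chi(X_\Delta(t_i))+\ell_\Delta(s)$ on $[t_i,t_{i+1})\cap[0,\delta]$, where $\ell_\Delta$ is deterministic and $|\ell_\Delta|=1$. By (6.3) and (6.4), $Z$ reaches zero by time $\delta/2$. In each later step it moves towards zero, or across it, by at most $\frac32h$. So $|Z|\le\frac32h$ on $[\delta/2,\delta]$. Integrating (6.4) gives
$$\Big|\int_I\ell_\Delta\,ds\Big|\le\frac12|I|+3h\qquad\text{for every interval }I\subset[\delta/2,\delta].$$
If a sequence of naïve pairs with vanishing mesh converged in law, the deterministic functions $\ell_\Delta$ would converge in $L^2(0,\delta)$. The limit would satisfy both $|\ell|=1$ and $|\ell|\le\frac12$ almost everywhere on $[\delta/2,\delta]$. This is impossible. ∎

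## 7. Conclusions

For drift control under (H1), repeated re-optimization produces dynamically optimal controls, with no convexity in the state or in either mean-field term. Under (H2), which asks for convexity only in the expectation, the limit is unique and is given by the derivative of the pre-committed value. For the scalar controlled diffusions of (H3), each operator alone admits a naïve limit in law, but the two together may not.

Three questions are not settled here.

- Without (H2), is the limit in Theorem 2.4 unique for generic initial laws?
- Does Theorem 2.7(i) hold with strong convergence?
- What remains true for degenerate noise, or for unbounded controls with costs of quadratic growth?

## Appendix

### A1: Proof of Lemma 4.1

By Girsanov's theorem, $X-\xi_0$ is a Brownian motion independent of $\xi_0$ under an equivalent measure. So $(X(s/2),X(s))$ has an almost everywhere positive density. Evaluate the conditional distribution function of $X^1(s/2)$ given $X(s)$ at $X^1(s/2)$. The result is uniform and independent of $X(s)$, which proves richness.

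Itô's formula for $(G_{s-r}*\varphi)(X(r))$, with $\varphi$ a test function, gives (4.2). Since $|j_r|\le K\mu_r$ and $|\nabla G_s|\le Ks^{-1/2}G_{2s}$,
$$\mu_s\le K\rho_s+K\int_0^s(s-r)^{-1/2}G_{2(s-r)}*\mu_r\,dr.$$
Iterate this inequality, using $G_{2(s-r)}*\rho_r=\rho_s$. The series converges and the remainder tends to zero in $L^1$. Hence $\mu_s\le K\rho_s$. The second bound in (4.3) follows from (4.1) and (4.2).

For $r\ge\varepsilon/2$, the functions $\mu_r$ and $j_r$ are uniformly bounded. By (4.2), $\mu_s(x)$ is therefore uniformly Hölder continuous on $[\varepsilon,T]\times\mathbb R^n$. It is dominated there by $K_\varepsilon\rho_T$, and $\|\rho_T\|_*<\infty$. Compactness follows from the Arzelà–Ascoli theorem.

For $\psi\in\mathcal C$, the distribution $2nK_0-\operatorname{tr}\nabla^2\psi$ is a nonnegative measure. Testing it against a cutoff function and using $|\nabla\psi|\le K_0$ bounds its mass on unit cubes. Finally, (4.4) follows by applying Itô's formula to mollifications of $\psi$ and passing to the limit. ∎

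### A2: Proof of Lemma 4.2

Let $\Psi=K_0|x|^2-\psi$, and let $e_1,\dots,e_n$ be the coordinate vectors. Put
$$R_r(x)=\sum_{k=1}^n\big[\Psi(x+\sqrt n\,re_k)+\Psi(x-\sqrt n\,re_k)-2\Psi(x)\big].$$
The quadratic part of $\Psi$ contributes $2n^2K_0r^2$. For the part coming from $\psi$, move one difference onto $f$ and use $\operatorname{Lip}\psi\le K_0$. This proves (a).

The function
$$E(y)=\Psi(y)-\Psi(x)-\nabla\Psi(x)\cdot(y-x)$$
is convex and nonnegative. The ball $\{|y-x|\le r\}$ lies in the convex hull of the points $x\pm\sqrt n\,re_k$. Hence $E\le R_r(x)$ on this ball.

The hypothesis of (b) says that $E(y)\ge(\nabla\psi(x)-p)\cdot(y-x)-e$. Maximizing over the ball proves (b).

For (c), convexity gives $|\nabla E(x')|\le R_{2r}(x)/r$. It remains to note that
$$\nabla E(x')=2K_0(x'-x)-\nabla\psi(x')+\nabla\psi(x).\qquad∎$$
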